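# A Sharp Communication Threshold at $1-1/e$ for Decentralized Online Continuous Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

For monotone rewards, algorithms for decentralized online continuous submodular maximization (D-OCSM) compete with a $1-1/e$ fraction of the optimum, and the best of them are reductions to decentralized online convex optimization (D-OCO). This ratio is usually justified by computational hardness, which leaves open whether stronger local solvers, richer messages, or a better reduction could raise it. In this paper, we show that they cannot. For any constant $\epsilon>0$, the $(1-1/e+\epsilon)$-regret in dimension $d$ is linear in the horizon unless $2^{\Omega(d)}$ bits are exchanged. This holds even for two learners with unlimited computation, time-invariant smooth rewards, and a single budget constraint. Furthermore, any reduction to convex optimization that beats $1-1/e$ needs exponential dimension. Our result also determines the best ratio achievable with polynomial communication for submodular combinatorial public projects, where the previous impossibility bounds were $7/8$ for two players and $3/4$ for many. The key technique is a construction of DR-submodular functions with exponentially many peaks and valleys at prescribed locations.

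## 1. Introduction

In decentralized online continuous submodular maximization (D-OCSM), $n$ local learners on a connected graph play a game of $T$ rounds. At round $t$, learner $i$ selects $\mathbf x_t^i$ from a convex set $\mathcal K\subseteq[0,1]^d$, obtains information about its local reward $f_t^i$, and communicates with its neighbors. Each learner is evaluated on the global reward $f_t=\sum_{j=1}^n f_t^j$ through the $\alpha$-regret

$$\operatorname{Reg}(T,i,\alpha)=\alpha\max_{\mathbf x\in\mathcal K}\sum_{t=1}^Tf_t(\mathbf x)-\sum_{t=1}^Tf_t(\mathbf x_t^i).$$

For monotone DR-submodular rewards, a line of work has fixed $\alpha=1-1/e$ and steadily reduced the regret (Zhu et al., 2021; Zhang et al., 2022b; Liao et al., 2023). Recently, Wan et al. (2026) reduced this problem to decentralized online convex optimization (D-OCO). They obtained a $(1-1/e)$-regret of $O(n\rho^{-1/4}\sqrt{T\log n})$, where $\rho$ is the spectral gap, which matches the best bound for D-OCO.

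The remaining difference between the two problems is the ratio itself, whose cost is linear in $T$. Its standard justification is that a better ratio is NP-hard, or needs superpolynomially many oracle queries (Feige, 1998; Nemhauser and Wolsey, 1978). However, this justification is incomplete for two reasons.

First, it does not concern decentralization. A single learner that sees each reward and has unlimited computation attains $\alpha=1$ by running exponential weights on a grid. Likewise, the explicit instances behind NP-hardness can be sent across the network with polynomially many bits. In the related welfare problem, polynomial communication really does beat $1-1/e$ (Feige and Vondrák, 2010).

Second, it does not limit reductions that use more powerful local computation. Such a reduction could lift the decision to a larger space, such as a space of moment matrices, and compute its losses from the entire local function.

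Thus, it is natural to ask whether a network can beat $1-1/e$ when only its communication is limited. In this paper, we give a negative answer. For any constant $\epsilon>0$, our results are as follows.

- First, even two learners with time-invariant rewards suffer linear $(1-1/e+\epsilon)$-regret unless they exchange $2^{\Omega(d)}$ bits. Since polynomial communication suffices at $1-1/e$, this is the exact threshold for every $n\ge2$.
- Second, the same threshold holds for maximizing a sum of two monotone submodular set functions under a cardinality constraint. This closes the gap left by Dobzinski and Vondrák (2013) for combinatorial public projects.
- Finally, every reduction to online convex optimization with ratio $1-1/e+\epsilon$ needs dimension $2^{\Omega(d)}$. Moreover, a centralized learner needs exponential memory to attain this ratio within a subexponential horizon.

Table 1 compares these results with previous ones.

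**Table 1.** Limits on the ratio for monotone rewards under a budget constraint. Exceeding the listed ratio by a constant needs a superpolynomial amount of the listed resource.

| Resource | Reference | Learners | Ratio | Tight? |
|---|---|---|---|---|
| Oracle queries | Nemhauser and Wolsey (1978) | $1$ | $1-1/e$ | ✓ |
| Communication | Dobzinski and Vondrák (2013) | $2$ | $7/8$ | × |
| Communication | Dobzinski and Vondrák (2013) | many | $3/4$ | × |
| Communication | Theorem 1, Corollary 2 | any $n\ge2$ | $1-1/e$ | ✓ |
| Dimension of a reduction | Theorem 3 | any | $1-1/e$ | ✓ |

## 2. Related Work

In this section, we review algorithms for D-OCSM and communication lower bounds for submodular maximization.

### 2.1 Decentralized Online Continuous Submodular Maximization (D-OCSM)

In the centralized case, Chen et al. (2018) attain the ratio $1-1/e$ by a Meta-Frank-Wolfe method. Zhang et al. (2022a) attain it with one gradient query per round by boosting. Pedramfar and Aggarwal (2024) formulate boosting as a reduction to online linear optimization, and Si Salem et al. (2024) give a related reduction based on concave relaxations. Decentralized algorithms build on these ideas (Zhu et al., 2021; Zhang et al., 2022b; Liao et al., 2023; Wan et al., 2026; Lu et al., 2026).

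The known limits on the ratio in this literature are inherited from offline computational or oracle lower bounds; see, e.g., Aggarwal and Lu (2026) for the non-monotone case. They do not apply to learners that know their local functions.

### 2.2 Communication Complexity of Submodular Maximization

The closest work is that of Dobzinski and Vondrák (2013). In their combinatorial public projects problem, players with private monotone submodular functions jointly select $k$ items. They introduce *multi-peak* functions and reduce from set disjointness. This shows that exponential communication is needed to beat $7/8$ with two players, or $3/4$ with many players. To our knowledge, these bounds have not been improved.

In the opposite direction, Balcan and Harvey (2011) construct matroids with low rank on a prescribed superpolynomial family of sets. Dobzinski et al. (2022) prove a lower bound for simultaneous auctions with matroid rank valuations. Another line of work splits the ground set, rather than the objective, among the players (McGregor and Vu, 2019; Feldman et al., 2020). There, sending polynomially many bits suffices to solve the problem.

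**Discussions.** We borrow the disjointness framework and the idea of many peaks from Dobzinski and Vondrák (2013), and the idea of many valleys from Balcan and Harvey (2011). Hiding a linear peak inside a concave function of the total mass goes back to the oracle lower bounds (Nemhauser and Wolsey, 1978; Mirrokni et al., 2008).

Reaching $1-1/e$ requires two further steps. First, Dobzinski and Vondrák (2013) keep the regions of different peaks disjoint, so a peak is felt only by points that put most of their mass on it. In our construction a small fraction suffices, and many peaks can be felt at once. Second, peaks and valleys must coexist in one function, so that playing a peak of one learner gives the other almost nothing.

## 3. Main Results

We begin with the model, then describe the hard rewards, and finally derive the lower bounds. Proofs are given in the appendix.

### 3.1 Preliminaries

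Let $\mathcal X=[0,1]^d$. For $P\subseteq[d]$, let $\mathbf 1_P$ be its indicator vector, and write $\mathbf x(P)=\sum_{l\in P}x_l$. Our lower bounds use the budget set

$$\mathcal K_{d,k}=\{\mathbf x\in\mathcal X:\mathbf x([d])\le k\}.$$

**Assumption 1.** The rewards are chosen by an oblivious adversary. Each $f_t^i:\mathcal X\to\mathbb R$ is continuously differentiable, monotone, and DR-submodular, with $f_t^i(\mathbf 0)=0$. That is, $\nabla f_t^i(\mathbf x)\ge\nabla f_t^i(\mathbf y)\ge\mathbf 0$ whenever $\mathbf x\le\mathbf y$.

**Assumption 2.** The set $\mathcal K\subseteq\mathcal X$ is closed and convex, with $\|\mathbf x\|\le R$ on $\mathcal K$. At round $t$, learner $i$ can query an unbiased estimate $\tilde\nabla f_t^i(\mathbf x)$ of the gradient, of norm at most $G$, at any $\mathbf x\in\mathcal X$.

**Definition 1.** In a *$B$-bit algorithm*, the learners have shared randomness and unlimited computation. They exchange binary strings whose lengths are fixed in advance and sum to at most $B$ over the whole game.

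**Remark.** Assumption 2 is needed only for the upper bound. Theorem 1 holds even if the graph is complete, there are arbitrarily many exchanges per round, and each learner knows its own rewards completely before the game starts.

### 3.2 Rewards with Many Peaks and Valleys

Fix $\delta\in(0,1/10]$ such that $1/\delta$ is an integer, and set $\eta=10^{-7}\delta^{18}$. Let $\mathcal P$ be a family of $k$-subsets of $[d]$ satisfying

$$|P\cap Q|\le\eta k\quad\text{for all distinct }P,Q\in\mathcal P.\tag{1}$$

Given $\mathcal A\subseteq\mathcal P$, we call the sets in $\mathcal A$ *peaks* and the other sets in $\mathcal P$ *valleys*.

Informally, suppose that $\mathbf x/k$ has masses $a_P$ on a few sets $P\in\mathcal P$, and a diffuse mass $u$ elsewhere. We want a reward close to

$$1-e^{-u}\prod_{P\in\mathcal A}(1-a_P).$$

Then a peak has value $1$, a diffuse point has value $1-1/e$, and mass spent on a valley is wasted.

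To define this reward, let $\zeta$ equal $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, with $\zeta(1+t)=6t^5-15t^4+10t^3$ for $t\in[0,1]$. Then $\zeta$ is $C^2$, with $0\le\zeta'\le2$ and $|\zeta''|\le6$. Define

$$\phi(a)=\int_0^a\zeta(t/\delta)\,dt,\qquad \mu_+(a)=\int_0^a\frac{dt}{1-\phi(t)},\qquad \mu_-(a)=a-\phi(a).$$

Let $\mu_P=\mu_+$ for peaks and $\mu_P=\mu_-$ for valleys.

The main difficulty is that the sets in $\mathcal P$ overlap. A coordinate in two valleys would get a negative marginal value, and a coordinate in two peaks would violate diminishing returns. We resolve both problems by gradually erasing each coordinate that lies in two sets of noticeable mass. Specifically, for $\mathbf y=\mathbf x/k$, let

$$c_l=\sum_{P\in\mathcal P:\,l\in P}\zeta\!\left(\frac{3\mathbf y(P)}{\delta}\right),\qquad w_l=1-\zeta(c_l),\qquad z_l=w_ly_l.\tag{2}$$

We then set

$$H(\mathbf z)=\mathbf z([d])+\sum_{P\in\mathcal P}\big(\mu_P(\mathbf z(P))-\mathbf z(P)\big),\qquad h=\delta\,\mathbf y([d])+H(\mathbf z),\tag{3}$$

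$$f_{\mathcal A}(\mathbf x)=\phi(1)-\phi(e^{-h}).\tag{4}$$

Erasing only decreases the marginal values of the erased coordinates, which agrees with diminishing returns. Its other effects are small by (1), and the linear term in $h$ absorbs them.

**Lemma 1.** For any $\mathcal A,\mathcal B\subseteq\mathcal P$, the following statements hold.

(a) The function $f_{\mathcal A}:\mathcal X\to[0,1]$ is $C^2$, monotone, and DR-submodular, with $f_{\mathcal A}(\mathbf 0)=0$. Its first partial derivatives are at most $2/(\delta k)$, and its second partial derivatives are at most $160/(\delta^5k^2)$ in absolute value.

(b) For every $P\in\mathcal A$, we have $f_{\mathcal A}(\mathbf 1_P)\ge1-2\delta$.

(c) If $\mathbf x\in\mathcal K_{d,k}$ satisfies $\mathbf x(P)\le\delta k$ for every $P\in\mathcal A\cap\mathcal B$, then

$$\frac{f_{\mathcal A}(\mathbf x)+f_{\mathcal B}(\mathbf x)}2\le1-\frac1e+2\delta.$$

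**Remark.** The lemma places no restriction on the size of $\mathcal P$, which can be exponential in $d$. Each learner knows many decisions that are nearly perfect for itself. Nevertheless, by (c), two learners cannot beat $1-1/e$ without locating a peak that they share.

### 3.3 The Communication Threshold

In the results below, $\epsilon\in(0,1/e]$ is arbitrary, and $C=C(\epsilon)$ is an integer bounded by a polynomial in $1/\epsilon$. For integers $k\ge C$ and $d\ge Ck$, we write

$$\Lambda=(d/k)^{k/C}.$$

In particular, $k=\lfloor d/C\rfloor$ gives $\Lambda\ge2^{d/(2C^2)}$ whenever $d\ge 2C^2$.

**Theorem 1.** Let $\mathcal K=\mathcal K_{d,k}$, $n\ge2$, $T\ge1$, and $\alpha\in[1-1/e+\epsilon,1]$. For any $B$-bit algorithm with $B\le\Lambda$ and any learner $i$, there are time-invariant local rewards, with values in $[0,1]$ and satisfying Assumption 1, such that

$$\mathbb E[\operatorname{Reg}(T,i,\alpha)]\ge\frac{\epsilon nT}{3}.$$

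These rewards are $(C\sqrt d/k)$-Lipschitz and $(Cd/k^2)$-smooth.

**Remark.** First, the hardness is not caused by poor conditioning. For $k=\lfloor d/C\rfloor$ and $R=\sqrt k$, both $GR$ and $\beta R^2$ are bounded in terms of $\epsilon$ alone, where $\beta$ is the smoothness constant. Second, since $C$ is polynomial in $1/\epsilon$, even the ratio $1-1/e+d^{-c}$ needs $2^{d^{\Omega(1)}}$ bits, for a small absolute constant $c>0$.

Existing algorithms exchange real vectors, so we also record a matching upper bound in our model. Algorithm 1 is a routine finite-precision version of the boosting reduction used by Wan et al. (2026), with a spanning tree in place of gossip.

---

**Algorithm 1** Boosted Gradient Ascent with Quantized Messages

**Input:** a rooted spanning tree of depth $D$, block size $L=2D$, step size $\gamma$, and a common point $\mathbf x_1=\mathbf x_2\in\mathcal K$.

For each block $q=1,\dots,\lceil T/L\rceil$:

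1. At each round $t$ of the block, each learner $i$ plays $\mathbf x_q$. It samples $\tau\in[0,1]$ with density $e^{\tau-1}/(1-1/e)$ and computes $(1-1/e)\tilde\nabla f_t^i(\tau\mathbf x_q)$.
2. It rounds each coordinate, without bias, to one of the two nearest multiples of $G/\sqrt d$. Let $\mathbf s_q$ be the sum of the rounded vectors over all learners and all rounds of the block.
3. During block $q+1$, the learners sum $\mathbf s_q$ up the tree and broadcast it down. They then set $\mathbf x_{q+2}$ to the projection of $\mathbf x_q+\gamma\mathbf s_q$ onto $\mathcal K$.

---

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 with $\gamma=R/(nLG\sqrt{\lceil T/L\rceil})$ uses $O(ndT\log(nd))$ bits. For every learner $i$, it ensures

$$\mathbb E[\operatorname{Reg}(T,i,1-1/e)]\le16nGR\sqrt{DT}.$$

Call a constant $\alpha\in(0,1]$ *achievable* if, for some $c>0$, an algorithm with $\mathrm{poly}(n,d,T)$ bits guarantees expected $\alpha$-regret at most $\mathrm{poly}(n,d,G)\,T^{1-c}$ on all budget sets.

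**Corollary 1.** For every fixed $n\ge2$, the ratio $\alpha$ is achievable if and only if $\alpha\le1-1/e$.

The same construction applies to set functions.

**Corollary 2.** Suppose two players hold monotone submodular functions $v_1,v_2:2^{[d]}\to[0,1]$. Consider a randomized protocol that, for every input, outputs a set $S$ with $|S|\le k$ and

$$\mathbb E[v_1(S)+v_2(S)]\ge(1-1/e+\epsilon)\max_{|S'|\le k}\big(v_1(S')+v_2(S')\big).$$

Then the protocol uses more than $\Lambda$ bits.

**Remark.** The greedy algorithm attains $1-1/e$ by exchanging $O(dk)$ function values (Nemhauser et al., 1978). Exhaustive search attains the optimum by exchanging $\binom dk\le(ed/k)^k$ values. Hence the ratio in Corollary 2 is optimal, and the exponent of $\Lambda$ is optimal up to a factor depending on $\epsilon$.

### 3.4 Limits of Reductions

Counting bits does not directly rule out reductions that use real numbers of unbounded precision. We therefore treat reductions separately.

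**Definition 2.** An *$\alpha$-reduction of dimension $m$* consists of a convex set $\mathcal Y\subseteq\mathbb R^m$, a map $\iota:\mathcal K\to\mathcal Y$, and a randomized map $\pi:\mathcal Y\to\mathcal K$. For every reward $f$ as in Assumption 1 and every $\mathbf u\in\mathcal Y$, there must be a convex loss $\ell_{f,\mathbf u}:\mathcal Y\to\mathbb R$ such that

$$\alpha f(\mathbf x)-\mathbb E[f(\pi(\mathbf u))]\le\ell_{f,\mathbf u}(\mathbf u)-\ell_{f,\mathbf u}(\iota(\mathbf x))\quad\text{for all }\mathbf x\in\mathcal K.\tag{5}$$

This inequality is what transfers the regret of a convex learner on $\mathcal Y$ to the $\alpha$-regret on $\mathcal K$. The monotone boosting reduction is the case $m=d$ and $\alpha=1-1/e$, with identity maps and linear losses.

**Theorem 3.** If $\mathcal K=\mathcal K_{d,k}$ and $\alpha\in[1-1/e+\epsilon,1]$, then every $\alpha$-reduction has dimension at least $\Lambda$.

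**Remark.** Theorem 3 assumes nothing about the size, continuity, or computability of the maps and losses. Thus, the ratio of the boosting reduction is optimal among all reductions of subexponential dimension.

Finally, we consider a single learner that sees the entire function $f_t$ after playing. It has unlimited computation, knows $t$, and can read a random string for free, but it keeps only $S$ bits between rounds.

**Theorem 4.** Let $\mathcal K=\mathcal K_{d,k}$ and $\alpha\in[1-1/e+\epsilon,1]$. If $2ST\le\Lambda$, there is a sequence of rewards, with values in $[0,1]$ and satisfying Assumption 1, on which this learner has expected $\alpha$-regret at least $\epsilon T/2$.

## 4. Conclusion

We have shown that $1-1/e$ is the best ratio for monotone D-OCSM with subexponential communication, regardless of local computation. The threshold already appears with two learners, and it also limits all reductions to convex optimization of subexponential dimension. We have not optimized the dependence on $\epsilon$. Moreover, our construction needs peaks with small overlaps, so it does not determine the threshold for budgets close to $d/2$, or for non-monotone rewards over downward-closed sets.

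## Appendix A. Analysis of the Hard Rewards

In this section, we prove Lemma 1. Throughout, $\mathbf y=\mathbf x/k\in[0,1/k]^d$, so $\mathbf y(P)$ and $\mathbf z(P)$ lie in $[0,1]$ for every $P\in\mathcal P$. We also set $N=6\delta^{-3}$.

### A.1 Auxiliary Lemmas

The function $\phi$ is convex and vanishes on $[0,\delta]$, and $\phi'=1$ on $[2\delta,\infty)$. Moreover,

$$0\le\phi'\le1,\qquad0\le\phi''\le2/\delta,\qquad(a-2\delta)_+\le\phi(a)\le(a-\delta)_+.\tag{6}$$

**Lemma 2.** Let $\mu\in\{\mu_+,\mu_-\}$ and $a\in[0,1]$.

(i) If $a\le\delta$, then $\mu(a)=a$, $\mu'(a)=1$, and $\mu''(a)=0$.

(ii) We have $0\le\mu'\le1/\delta$, $|\mu''|\le1/\delta^2$, and $\mu''\le(\mu')^2$.

(iii) We have $e^{-\mu(a)}\ge1-a$, $\mu_-(a)\le\min\{a,2\delta\}$, and $e^{-\mu_+(1)}\le2\delta$.

(iv) If $a\le1/2$, then $\mu_+(a)+\mu_-(a)\le2a$.

*Proof.* We have

$$\mu_+'=\frac1{1-\phi},\qquad\mu_+''=\phi'\cdot(\mu_+')^2,\qquad\mu_-'=1-\phi',\qquad\mu_-''=-\phi''.$$

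Together with (6), these give (i) and (ii).

For (iii), the bounds on $\mu_-$ follow from (6). Since $0\le\phi(t)\le t$, we have $\mu_-(a)\le\mu_+(a)\le-\ln(1-a)$. Also,

$$\mu_+(1)\ge\int_{2\delta}^1\frac{dt}{1+2\delta-t}=\ln\frac1{2\delta}.$$

For (iv), let $t\le1/2$. Convexity gives $\phi(t)\le t\phi'(t)\le\phi'(t)/2\le1/2$. Hence $\phi/(1-\phi)\le2\phi\le\phi'$ at $t$, which is equivalent to $\mu_+'(t)+\mu_-'(t)\le2$. Integrating proves (iv). ∎

Call $P\in\mathcal P$ *heavy* if $\mathbf y(P)>\delta/3$.

**Lemma 3.** If $\mathbf y([d])\le\delta^{-2}$, then fewer than $N$ sets are heavy.

*Proof.* By (1), $\mathbf y(P\cap Q)\le\eta$ for distinct $P,Q\in\mathcal P$. If $N$ sets were heavy, the Bonferroni inequality would give

$$\mathbf y([d])>\frac{N\delta}3-\frac{N^2\eta}2\ge2\delta^{-2}-1>\delta^{-2},$$

a contradiction. ∎

Call $P\in\mathcal P$ *active* if $\mathbf z(P)>\delta$. By Lemma 2(i), an inactive set contributes nothing to the sum over $\mathcal P$ in (3), or to its first two derivatives.

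Call a coordinate *erased* if it lies in at least two active sets. An active set has $\mathbf y(P)\ge\mathbf z(P)>\delta$, so its term in (2) equals $1$ on a neighborhood of $\mathbf y$. Consequently, for an erased coordinate $l$, both $w_l$ and $z_l$ vanish on a neighborhood of $\mathbf y$.

In particular, the active sets are disjoint on the support of $\mathbf z$. It follows that

$$H(\mathbf z)=u+\sum_{P\text{ active}}\mu_P(\mathbf z(P)),\qquad\text{where }u=\mathbf z([d])-\sum_{P\text{ active}}\mathbf z(P)\ge0.\tag{7}$$

Therefore $H(\mathbf z)\ge0$, and

$$h\ge\delta\,\mathbf y([d]),\qquad0\le f_{\mathcal A}(\mathbf x)\le1-e^{-h},\tag{8}$$

where the last inequality uses $\phi'\le1$.

### A.2 Proof of Lemma 1(a)

The function $f_{\mathcal A}$ is a composition of $C^2$ functions. It vanishes at $\mathbf 0$, and its range lies in $[0,1]$ by (8).

Below, $\partial_j$ denotes differentiation in $y_j$, and $j,j'\in[d]$ may be equal. With $v=e^{-h}$, we have

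$$\begin{aligned}
\partial_jf_{\mathcal A}&=\phi'(v)\,v\,\partial_jh,\\
\partial_{jj'}f_{\mathcal A}&=-\phi''(v)\,v^2\,\partial_jh\,\partial_{j'}h-\phi'(v)\,v\,\big(\partial_jh\,\partial_{j'}h-\partial_{jj'}h\big).
\end{aligned}\tag{9}$$

Both expressions vanish if $v\le\delta$. So fix a point with $v>\delta$. It suffices to show that, at this point,

$$\partial_jh\ge0\qquad\text{and}\qquad\partial_{jj'}h\le\partial_jh\,\partial_{j'}h.\tag{10}$$

Since $h<\ln(1/\delta)\le1/\delta$, (8) gives $\mathbf y([d])\le\delta^{-2}$. By Lemma 3, fewer than $N$ sets are heavy.

**Derivatives of the weights.** Only heavy sets contribute to $c_l$ and to its first two derivatives. Hence

$$0\le\partial_jc_l\le6N/\delta,\qquad|\partial_{jj'}c_l|\le54N/\delta^2.$$

As $w_l=1-\zeta(c_l)$, we obtain

$$-12N/\delta\le\partial_jw_l\le0,\qquad|\partial_{jj'}w_l|\le324N^2/\delta^2.\tag{11}$$

These derivatives vanish unless $c_l>1$, which requires $l$ to lie in two heavy sets. By (1), the total $\mathbf y$-mass of such coordinates is at most $N^2\eta/2$. Therefore,

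$$\sum_ly_l|\partial_jw_l|\le\xi,\qquad\sum_ly_l|\partial_{jj'}w_l|\le\xi,\qquad\text{where }\xi=\frac{162N^4\eta}{\delta^2}\le\frac{\delta^4}{16}.\tag{12}$$

**Derivatives of $H$.** For coordinates $l,l'$ that are not erased, let

$$p_l=\frac{\partial H}{\partial z_l},\qquad H_{ll'}=\frac{\partial^2H}{\partial z_l\,\partial z_{l'}}.$$

Set these quantities to zero whenever an index is erased. This does not affect the chain rule, because an erased $z_l$ vanishes locally.

Suppose $l$ is not erased. Then either it lies in no active set and $p_l=1$, or it lies in exactly one active set $P$ and $p_l=\mu_P'(\mathbf z(P))$. Similarly, if neither $l$ nor $l'$ is erased, then $H_{ll'}=\mu_P''(\mathbf z(P))$ when they share an active set $P$, and $H_{ll'}=0$ otherwise. By Lemma 2(ii), for all $l,l'$,

$$0\le p_l\le1/\delta,\qquad|H_{ll'}|\le1/\delta^2,\qquad H_{ll'}\le p_lp_{l'}.\tag{13}$$

**Combining the bounds.** We have $\partial_jz_l=w_l\,\mathbb 1[l=j]+y_l\,\partial_jw_l$. By (12) and (13),

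$$\partial_jh=\delta+p_jw_j+\sum_lp_ly_l\,\partial_jw_l\ge\delta+p_jw_j-\frac\xi\delta\ge p_jw_j+\frac\delta2.\tag{14}$$

For the second derivatives, the chain rule gives

$$\partial_{jj'}h=\sum_{l,l'}H_{ll'}\,\partial_jz_l\,\partial_{j'}z_{l'}+\big(p_j\,\partial_{j'}w_j+p_{j'}\,\partial_jw_{j'}\big)+\sum_lp_ly_l\,\partial_{jj'}w_l.\tag{15}$$

We bound the three terms separately.

- By (12) and (13), the first term differs from $H_{jj'}w_jw_{j'}$ by at most $(2\xi+\xi^2)/\delta^2$.
- By (11) and (13), the middle term is nonpositive.
- By (12) and (13), the last term is at most $\xi/\delta$ in absolute value.

Thus,

$$\partial_{jj'}h\le p_jp_{j'}w_jw_{j'}+\frac{4\xi}{\delta^2}\le p_jp_{j'}w_jw_{j'}+\frac{\delta^2}4\le\partial_jh\,\partial_{j'}h,$$

where the last step uses (14). This proves (10). By (9), the gradient of $f_{\mathcal A}$ is nonnegative and every entry of its Hessian is nonpositive on $\mathcal X$. So $f_{\mathcal A}$ is monotone and DR-submodular.

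Finally, the equality in (14) and the sign in (11) give $\partial_jh\le\delta+1/\delta\le2/\delta$. From (15),

$$|\partial_{jj'}h|\le\frac1{\delta^{2}}+\frac{24N}{\delta^{2}}+\frac{\delta^2}4\le\frac{146}{\delta^5}.$$

Substituting into (9) yields $\partial_jf_{\mathcal A}\le2/\delta$ and $|\partial_{jj'}f_{\mathcal A}|\le160/\delta^5$. Rescaling by $\mathbf x=k\mathbf y$ gives the stated bounds. ∎

### A.3 Proof of Lemma 1(b)

Let $\mathbf x=\mathbf 1_P$ with $P\in\mathcal A$. Every other $Q\in\mathcal P$ has $\mathbf y(Q)\le\eta\le\delta/3$. Hence $c_l\le1$ for all $l$, so $\mathbf z=\mathbf y$, and $P$ is the only active set.

By (7) and Lemma 2(iii), $e^{-h}\le e^{-\mu_+(1)}\le2\delta$. Therefore,

$$f_{\mathcal A}(\mathbf 1_P)\ge\phi(1)-\phi(2\delta)=1-2\delta.\qquad∎$$

### A.4 Proof of Lemma 1(c)

The vector $\mathbf z$ and the active sets depend only on $\mathbf x$ and $\mathcal P$, so they are the same for $f_{\mathcal A}$ and $f_{\mathcal B}$. Let $H_{\mathcal A}$ and $H_{\mathcal B}$ be the two values of (7), and write $a_P=\mathbf z(P)$.

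Since $\mathbf x\in\mathcal K_{d,k}$, we have $u+\sum_{P\text{ active}}a_P\le1$. An active set has $\mathbf x(P)>\delta k$, so by hypothesis it is a valley of at least one of the two functions. We claim that

$$e^{-H_{\mathcal A}}+e^{-H_{\mathcal B}}\ge2e^{-1-2\delta}.\tag{16}$$

*Case 1: every active set has $a_P\le1/2$.* By Lemma 2(iii) and (iv), each active set contributes at most $2a_P$ to $H_{\mathcal A}+H_{\mathcal B}$. Hence $H_{\mathcal A}+H_{\mathcal B}\le2$, and (16) follows from the AM–GM inequality.

*Case 2: some active set $P$ has $a_P=a>1/2$.* By symmetry, assume $P\notin\mathcal B$. The other active sets and the mass $u$ form pieces of total mass at most $1-a$.

By Lemma 2(iii) and $e^{-u}\ge1-u$, a piece of mass $b$ contributes a factor of at least $1-b$ to each of $e^{-H_{\mathcal A}}$ and $e^{-H_{\mathcal B}}$. The product of these factors is at least $1-\sum b\ge a$. The set $P$ contributes a factor of at least $1-a$ to $e^{-H_{\mathcal A}}$, and at least $e^{-2\delta}$ to $e^{-H_{\mathcal B}}$. Therefore,

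$$e^{-H_{\mathcal A}}+e^{-H_{\mathcal B}}\ge a(1-a)+ae^{-2\delta}\ge a(2-a)e^{-2\delta}\ge\tfrac34e^{-2\delta}.$$

Since $3/4>2/e$, this proves (16).

On $\mathcal K_{d,k}$ we have $h\le\delta+H$. Combining (8) with (16), we conclude that

$$\frac{f_{\mathcal A}(\mathbf x)+f_{\mathcal B}(\mathbf x)}2\le1-e^{-1-3\delta}\le1-\frac1e+2\delta.\qquad∎$$

## Appendix B. Analysis of the Lower Bounds

### B.1 Parameters and a Two-Party Lemma

We use the following classical result.

**Lemma 4** (Kalyanasundaram and Schnitger, 1992; Razborov, 1992)**.** There is an absolute constant $c_0>0$ with the following property. Alice and Bob hold subsets of an $M$-element universe, which are promised to have at most one common element. Any public-coin protocol that decides whether the subsets intersect, with error at most $1/3$ on every such input, uses at least $c_0M$ bits.

Let $\delta=1/\lceil\max\{10/\epsilon,c_1\}\rceil$ and $C=\eta^{-3}$. Here, the absolute constant $c_1\ge10$ is large enough that $2^{\eta^{-2}/4}>40\delta^{-4}/c_0$.

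We construct $\mathcal P$ by the Gilbert–Varshamov argument. Let $q=\lfloor d/k\rfloor$ and $r=\lceil\eta k\rceil$, and identify $[k]\times[q]$ with a subset of $[d]$. Each word $\sigma\in[q]^k$ defines the $k$-set $\{(j,\sigma_j):j\in[k]\}$.

Select words greedily, each time deleting all words that agree with the selected one in at least $r$ positions. A step deletes at most $\binom krq^{k-r}$ words. The resulting family satisfies (1), and its size $M$ obeys

$$M\ge\frac{q^r}{\binom kr}\ge\left(\frac{q\eta}e\right)^{\eta k}\ge\left(\frac dk\right)^{\eta k/2}.$$

The last step uses $q\ge d/(2k)$ and $d/k\ge\eta^{-3}$. Since $k\ge\eta^{-3}$, it follows that

$$\sqrt M\ge\Lambda\qquad\text{and}\qquad\sqrt M\ge2^{\eta^{-2}/4}>40\delta^{-4}/c_0.\tag{17}$$

For $\mathcal A,\mathcal B\subseteq\mathcal P$, write $\bar f=(f_{\mathcal A}+f_{\mathcal B})/2$.

**Lemma 5.** Suppose Alice holds $\mathcal A\subseteq\mathcal P$ and Bob holds $\mathcal B\subseteq\mathcal P$. Consider a public-coin protocol with at most $\Lambda$ bits, after which Alice outputs $\mathbf x\in\mathcal K_{d,k}$. Then there is an input with $|\mathcal A\cap\mathcal B|=1$ such that

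$$\mathbb E[\bar f(\mathbf x)]\le1-1/e+3\delta.$$

*Proof.* Suppose not, and consider any input with $\mathcal A\cap\mathcal B=\{P^*\}$. Since $\bar f\le1$, Lemma 1(c) gives

$$1-1/e+3\delta<\mathbb E[\bar f(\mathbf x)]\le1-1/e+2\delta+\Pr[\mathbf x(P^*)>\delta k].$$

Hence $\mathbf x(P^*)>\delta k$ with probability at least $\delta$.

We now build a protocol for disjointness. After running the given protocol, Alice sends the names of all $P\in\mathcal A$ with $\mathbf x(P)>\delta k$. There are fewer than $N$ of them by Lemma 3. Bob reports whether one of them lies in $\mathcal B$. The players repeat this $2/\delta$ times independently.

They never report an intersection for disjoint inputs, and they find $P^*$ with probability at least $1-e^{-2}>2/3$. By (17), the total number of bits is at most

$$\frac2\delta\left(\sqrt M+N\lceil\log_2(M+1)\rceil+1\right)\le40\delta^{-4}\sqrt M<c_0M.$$

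This contradicts Lemma 4. ∎

For the input given by Lemma 5, Lemma 1(b) yields $f_{\mathcal A}(\mathbf 1_{P^*})\ge1-2\delta$ and $f_{\mathcal B}(\mathbf 1_{P^*})\ge1-2\delta$. Moreover, every $\alpha\in[1-1/e+\epsilon,1]$ satisfies

$$\alpha(1-2\delta)-(1-1/e+3\delta)\ge\epsilon-5\delta\ge\epsilon/2.\tag{18}$$

### B.2 Proof of Theorem 1

In every round, give the reward $f_{\mathcal A}$ to $\lfloor n/2\rfloor$ learners, including learner $i$. Give $f_{\mathcal B}$ to another $\lfloor n/2\rfloor$ learners, and the zero function to the remaining learner, if there is one. The global reward is $n'\bar f$, where $n'=2\lfloor n/2\rfloor\ge2n/3$.

Alice simulates the first group, and Bob simulates all other learners. They only need to exchange the messages sent between the two groups, which take at most $B\le\Lambda$ bits. Alice then outputs $\mathbf x_t^i$ for a uniformly random $t\in[T]$.

For the input given by Lemma 5, comparing with $\mathbf 1_{P^*}$ and using (18) gives

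$$\mathbb E[\operatorname{Reg}(T,i,\alpha)]\ge n'T\big(\alpha(1-2\delta)-(1-1/e+3\delta)\big)\ge\frac{\epsilon nT}3.$$

The Lipschitz and smoothness bounds follow from Lemma 1(a), because $C\ge160\delta^{-5}$. ∎

### B.3 Proof of Corollary 1

The rewards are nonnegative, so Theorem 2 shows that every $\alpha\le1-1/e$ is achievable.

Conversely, suppose that $\alpha=1-1/e+\epsilon$ is achievable for a constant $\epsilon>0$. Take $k=\lfloor d/C\rfloor$, so that the hard rewards have bounded $G$. Let $T$ be a polynomial in $d$ large enough that the promised regret is below $\epsilon nT/3$. The algorithm then uses $\mathrm{poly}(d)$ bits, which is less than $\Lambda=2^{\Omega(d)}$ for large $d$. This contradicts Theorem 1. ∎

### B.4 Proof of Corollary 2

Let $v_1(S)=f_{\mathcal A}(\mathbf 1_S)$ and $v_2(S)=f_{\mathcal B}(\mathbf 1_S)$. By Lemma 1(a), these are monotone submodular set functions.

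Whenever $|\mathcal A\cap\mathcal B|=1$, the assumed guarantee, Lemma 1(b), and (18) give

$$\mathbb E[\bar f(\mathbf 1_S)]\ge(1-1/e+\epsilon)(1-2\delta)>1-1/e+3\delta.$$

By Lemma 5, the protocol must use more than $\Lambda$ bits. ∎

### B.5 Proof of Theorem 3

Radon's theorem states that any $m+2$ or more points in $\mathbb R^m$ can be split into two groups whose convex hulls intersect.

Suppose that $M\ge m+2$, and apply this theorem to the points $\iota(\mathbf 1_P)$ with $P\in\mathcal P$. We obtain disjoint families $\mathcal A,\mathcal B\subseteq\mathcal P$ and probability vectors $\lambda,\lambda'$ such that

$$\mathbf u:=\sum_{P\in\mathcal A}\lambda_P\,\iota(\mathbf 1_P)=\sum_{P\in\mathcal B}\lambda'_P\,\iota(\mathbf 1_P)\in\mathcal Y.$$

Apply (5) with $f=f_{\mathcal A}$ and $\mathbf x=\mathbf 1_P$, and average over $P\in\mathcal A$ with weights $\lambda_P$. By convexity of the loss, the averaged right side is nonpositive. Lemma 1(b) then gives

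$$\mathbb E[f_{\mathcal A}(\pi(\mathbf u))]\ge\alpha(1-2\delta).$$

The same argument applies to $f_{\mathcal B}$.

Since $\mathcal A\cap\mathcal B=\emptyset$, Lemma 1(c) holds at every point of $\mathcal K_{d,k}$. Hence $\alpha(1-2\delta)\le1-1/e+2\delta$, which contradicts (18). Therefore $m\ge M-1\ge\sqrt M\ge\Lambda$. ∎

### B.6 Proof of Theorem 4

Let each $f_t$ be $f_{\mathcal A}$ or $f_{\mathcal B}$, chosen by an independent fair public coin that the learner does not see in advance. Make the learner's random string public as well.

Alice keeps the learner's memory and computes $\mathbf x_t$. If $f_t=f_{\mathcal A}$, she performs the update herself. Otherwise, she sends the memory to Bob, who performs the update and sends the result back. This uses at most $2ST\le\Lambda$ bits. Finally, Alice outputs $\mathbf x_t$ for a uniformly random $t\in[T]$.

The decision $\mathbf x_t$ is independent of the coin of round $t$, so $\mathbb E[f_t(\mathbf x_t)]=\mathbb E[\bar f(\mathbf x_t)]$. By Lemma 5 and (18), some input gives expected $\alpha$-regret at least $\epsilon T/2$. By averaging, the same bound holds for some fixed outcome of the coins. ∎

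## Appendix C. Analysis of Algorithm 1

We prove Theorem 2 using the boosting inequality.

**Lemma 6** (Zhang et al., 2022a)**.** For any $f$ as in Assumption 1 and any $\mathbf x,\mathbf y\in\mathcal X$,

$$(1-1/e)f(\mathbf y)-f(\mathbf x)\le\left\langle\int_0^1e^{\tau-1}\nabla f(\tau\mathbf x)\,d\tau,\ \mathbf y-\mathbf x\right\rangle.$$

If $T<L$, the regret is at most $nGRT\le nGR\sqrt{2DT}$. So assume $T\ge L$, and let $Q=\lceil T/L\rceil\le2T/L$.

Each rounded vector has norm at most $2G$, and it is a conditionally unbiased estimate of the integral in Lemma 6. Thus $\|\mathbf s_q\|\le2nLG$. Let $\mathbf x^*$ be the best fixed decision, which is deterministic because the adversary is oblivious. Lemma 6 gives

$$\mathbb E[\operatorname{Reg}(T,i,1-1/e)]\le\mathbb E\left[\sum_{q=1}^Q\langle\mathbf s_q,\mathbf x^*-\mathbf x_q\rangle\right].$$

The odd blocks and the even blocks form two runs of projected gradient ascent, each with at most $Q$ steps. By the standard bound (Zinkevich, 2003), each run contributes at most

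$$\frac{(2R)^2}{2\gamma}+\frac{\gamma Q(2nLG)^2}2=4nLGR\sqrt Q.$$

The total is therefore at most $8nLGR\sqrt Q\le16nGR\sqrt{DT}$.

Summing up the tree and broadcasting down take $2D=L$ rounds, so $\mathbf s_q$ is available before block $q+2$. In each block, every tree edge carries two vectors. In units of $G/\sqrt d$, their entries are integers of magnitude at most $nL(\sqrt d+1)$. Since $L\le2n$, each vector takes $O(d\log(nd))$ bits, which gives the stated total. ∎
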